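# A Short Deterministic Approximation Scheme for Everywhere-Dense Min 2Sat

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Bazgan and Fernandez de la Vega that Min 2Sat and Min Eq have polynomial-time approximation schemes on everywhere-dense instances. One deterministic algorithm handles both problems, without sampling, linear programming or an auxiliary approximation scheme.

## 1 Introduction

Dense constraint satisfaction problems with two variables per constraint can be solved within an additive error $\varepsilon n^2$ [1]. For a minimization problem this is not enough, because the optimum may be far below $n^2$. Bazgan and Fernandez de la Vega [3] obtained a relative error $\varepsilon$ for everywhere-dense Min 2Sat and Min Eq. They reduce both problems to a variant of Bisection and adapt two algorithms of [1], one for large optima and one for small optima.

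The theorem was extended to longer constraints in [4]. Karpinski and Schudy [7] gave a randomized linear-time scheme for all everywhere-dense "fragile" problems, and theirs is the simplest earlier proof of the full theorem that we know. It separates large from small optima, uses sampling and two greedy passes to fix the variables whose value is clear, and makes two uses of the additive scheme of [8]. Méot, de Mesmay, Mühlenthaler and Newman [9] found a simpler scheme for unique games on complete graphs. It keeps both the case distinction and the additive scheme.

The proof below needs no reduction, no distinction between large and small optima, no probability estimate and no additive scheme. Its tool is an explicit list of points in a face of the cube $[0,1]^n$, such that the gradient of the objective at any point of the face is approximated at some listed point. We use this list twice: on the whole cube, to find a face containing an optimum, and then on that face, to find the solution.

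The ingredients have precedents. The list comes from the perceptron convergence argument [10]. Arguments of this kind were used to bound covering numbers by Zhang [12], and to prove regularity lemmas in [6, 11]. Guessing the gradient at an optimum goes back to [1]; related lists of quasi-polynomial size, obtained by sampling, appear in [2, 5]. The plan of fixing the clear variables and charging the remaining error to the others is taken from [7], and our Lemma 2 is essentially their Lemma 12 (compare Lemma 4 of [3]). Our contribution is to observe that two uses of the list replace all the other steps. No cited result is used in the proofs.

## 2 Preliminaries

**Approximability.** We write $opt$ for the least value of a solution of the given instance. A *polynomial-time approximation scheme* (ptas) finds, for each fixed $\varepsilon>0$, a solution of value at most $(1+\varepsilon)\,opt$ in polynomial time.

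**Constraints.** The variables are $x_1,\dots,x_n$, and assignments are points of $\{0,1\}^n$, with $1$ for *true*. A *constraint* is a clause $\ell$ or $\ell\vee\ell'$, or an equivalence $\ell\equiv\ell'$, where $\ell,\ell'$ are literals. We consider two minimization problems.

Min 2Sat
*Input:* A set of clauses with at most two literals each.
*Solution:* An assignment.
*Value:* The number of satisfied clauses.

Min Eq
*Input:* A set of equivalences.
*Solution:* An assignment.
*Value:* The number of satisfied equivalences.

**Dense Instances.** An instance is *everywhere-$\delta$-dense* if each variable has at least $\delta n$ occurrences, negated or not. A class of instances is *everywhere-dense* if one $\delta>0$ works for all its members.

**The Objective.** Read $\neg x_i$ as $1-x_i$, a clause $\ell\vee\ell'$ as $1-(1-\ell)(1-\ell')$, and an equivalence as $\ell\ell'+(1-\ell)(1-\ell')$. Sum over the constraints and replace each $x_i^2$ by $x_i$. This gives a multilinear polynomial $f$ of degree at most 2, and $f(x)$ is the value of $x$ for every assignment $x$. Write

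$$g_i(x)=\frac{\partial f}{\partial x_i}(x)=a_i\cdot x+b_i,\qquad a_i\in\mathbb Z^n .$$

Put $c=16$. Two distinct variables share at most 8 constraints, even if the order of the literals is taken into account. Each contributes at most 2 in absolute value to the coefficient of their product. So the entries of $a_i$ lie in $[-c,c]$, and its Euclidean norm satisfies

$$\|a_i\|^2\le c^2n. \tag{1}$$

The constraints involving only $x_i$ account for at most $4\cdot2+2\le c$ of its occurrences.

The derivative of $f$ along a segment is affine, so its mean is the average of its values at the two ends. Thus, for all $x,z\in\mathbb R^n$,

$$f(z)-f(x)=\sum_{i=1}^n (z_i-x_i)\,\frac{g_i(z)+g_i(x)}2 . \tag{2}$$

**Rounding.** Let $Q=[0,1]^n$. To *round* $z\in Q$, set each coordinate in turn to whichever of $0$ and $1$ gives the smaller value of $f$, choosing $0$ in case of a tie. Since $f$ is affine in each coordinate, the resulting assignment has value at most $f(z)$. This is the usual method of conditional expectations.

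**Faces.** A *face* of $Q$ is a product $F$ of $n$ factors, each equal to $\{0\}$, $\{1\}$ or $[0,1]$. For $y\in\mathbb R^n$, let $\pi_F(y)$ be obtained by moving each coordinate of $y$ to the nearest point of its factor. Comparing coordinates shows that $\|x-\pi_F(y)\|\le\|x-y\|$ for all $x\in F$.

## 3 The Result

We prove the main theorem of [3] in the following form.

**Theorem 1.** *Min 2Sat and Min Eq each have a deterministic ptas on everywhere-dense instances. For $0<\varepsilon,\delta\le1$, given an everywhere-$\delta$-dense set of clauses or equivalences on $n\ge 2$ variables, it finds an assignment of value at most $(1+\varepsilon)\,opt$ in time $n^{O(1/(\varepsilon\delta)^2)}$.*

*Remark.* As in [3], an instance is a set of constraints. If each constraint may be repeated up to a fixed number $r$ of times, the same proof works with $c=16r$. Unlimited repetition would make the density assumption vacuous.

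Lemma 1 constructs the list of points and does not use density. Lemma 2 uses density to show that an assignment of small value has few small partial derivatives. The theorem then follows from identity (2).

## 4 The Proofs

Decreasing $\varepsilon$ and $\delta$ by at most a factor of 2, we may assume that their reciprocals are integers. Instances with $n<2c/\delta$ are solved by trying all assignments. We therefore assume $n\ge 2c/\delta$, so that each variable lies in at least $\delta n-c\ge\delta n/2$ constraints which also involve another variable. Set

$$\eta=\frac{\varepsilon\delta}{40},\qquad t=\frac{\eta}{c^2},\qquad T=\frac{c^2}{\eta^2}.$$

Call two points $x,y\in Q$ *close* if $|g_i(x)-g_i(y)|\le\eta n$ for every $i$.

A *move* in a face $F$ replaces a point $y$ by $\pi_F(y+ta_i)$ or $\pi_F(y-ta_i)$, for some $i$. Let $N(F)\subseteq F$ be the set of points that can be reached from $\pi_F(0)$ in at most $T$ moves. It has at most $(2n+1)^T$ elements.

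**Lemma 1.** *Every point $x$ of a face $F$ is close to some point of $N(F)$.*

*Proof.* Start at $y=\pi_F(0)$, where $\|x-y\|^2\le n$. If $y$ is not close to $x$, then one of the vectors $a=\pm a_i$ satisfies $a\cdot(x-y)>\eta n$. Move to $y'=\pi_F(y+ta)$. By (1),

$$\|x-y'\|^2\le\|x-y-ta\|^2<\|x-y\|^2-2t\eta n+t^2c^2n=\|x-y\|^2-\frac nT .$$

After $T$ such moves the squared distance would be negative. Hence a point close to $x$ is reached earlier. ∎

**Lemma 2.** *For any assignment $x$, at most $16f(x)/(\delta n)$ indices $i$ satisfy $|g_i(x)|\le\delta n/4$.*

*Proof.* Among the constraints involving the $i$th variable, let $s_i$ be the number satisfied by $x$, and $s_i'$ the number satisfied after this variable is flipped. Then $|s_i'-s_i|=|g_i(x)|$.

A clause or equivalence on two distinct variables cannot be false both before and after one of them is flipped. Hence $s_i+s_i'\ge\delta n/2$. So $|g_i(x)|\le\delta n/4$ implies $s_i\ge\delta n/8$. On the other hand $\sum_i s_i\le2f(x)$, since a constraint involves at most two variables. ∎

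**The algorithm.**

1. For each $y\in N(Q)$, form the face $F_y$ whose $i$th factor is $\{0\}$ if $g_i(y)>\eta n$, is $\{1\}$ if $g_i(y)<-\eta n$, and is $[0,1]$ otherwise.
2. Round every point of every set $N(F_y)$, and return the best assignment obtained.

*Proof of Theorem 1.* The algorithm rounds at most $(2n+1)^{2T}$ points. All coordinates of the listed points are multiples of $t$ in $[0,1]$, because $1/t$ and the entries of the $a_i$ are integers. So the computation can be done exactly within the stated time.

Let $x$ be an optimal assignment. By Lemma 1, some $y\in N(Q)$ is close to $x$. If $g_i(y)>\eta n$, then $g_i(x)>0$. This forces $x_i=0$, since otherwise flipping $x_i$ would decrease $f$. In the same way, $g_i(y)<-\eta n$ forces $x_i=1$. Thus $x\in F_y$, and by Lemma 1 again, some $z\in N(F_y)$ is close to $x$.

As $x$ and $z$ both lie in $F_y$, they agree outside the set $U=\{i:|g_i(y)|\le\eta n\}$. For $i\in U$, closeness gives

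$$|g_i(x)|\le2\eta n\qquad\text{and}\qquad|g_i(z)|\le3\eta n .$$

Since $2\eta\le\delta/4$, Lemma 2 gives $|U|\le16\,opt/(\delta n)$. By (2),

$$f(z)-opt\;\le\;\frac52\,\eta n\,|U|\;\le\;\frac{40\eta}{\delta}\,opt\;=\;\varepsilon\,opt .$$

The algorithm rounds $z$, so it returns an assignment of value at most $f(z)\le(1+\varepsilon)\,opt$. ∎

## 5 Open problems

Our scheme is much slower than the randomized scheme of [7], which takes time $O(n^2)+2^{O(1/\varepsilon^2)}$ for fixed $\delta$. Is there an equally short, self-contained proof in which the exponent of $n$ does not depend on $\varepsilon$?

To show that $x\in F_y$ we flipped a single variable, which a balance condition would forbid. Can the argument be adapted to give a similarly short proof of the ptas of [1] for everywhere-dense Bisection?

## References

1. S. Arora, D. Karger and M. Karpinski, *Polynomial time approximation schemes for dense instances of NP-hard problems*, Journal of Computer and System Sciences 58 (1999), 193–210.
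2. S. Barman, *Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem*, SIAM Journal on Computing 47 (2018), 960–981.
3. C. Bazgan and W. Fernandez de la Vega, *A polynomial time approximation scheme for dense Min 2Sat*, Proc. of 12th FCT, LNCS 1684, 1999, 91–99.
4. C. Bazgan, W. Fernandez de la Vega and M. Karpinski, *Polynomial time approximation schemes for dense instances of minimum constraint satisfaction*, Random Structures and Algorithms 23 (2003), 73–91.
5. M. Bernasconi, M. Castiglioni, A. Celli and G. Farina, *A unifying framework for quasi-polynomial optimization of fixed-degree polynomials*, arXiv:2607.25693, 2026.
6. A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica 19 (1999), 175–220.
7. M. Karpinski and W. Schudy, *Linear time approximation schemes for the Gale-Berlekamp game and related minimization problems*, Proc. of 41st STOC, 2009, 313–322. Lemma numbers refer to arXiv:0811.3244.
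8. C. Mathieu and W. Schudy, *Yet another algorithm for dense max cut: go greedy*, Proc. of 19th SODA, 2008, 176–182.
9. A. Méot, A. de Mesmay, M. Mühlenthaler and A. Newman, *Voting algorithms for unique games on complete graphs*, arXiv:2110.11851, 2021.
10. A. B. J. Novikoff, *On convergence proofs on perceptrons*, Proc. of the Symposium on the Mathematical Theory of Automata, 1962, 615–622.
11. L. Trevisan, M. Tulsiani and S. Vadhan, *Regularity, boosting, and efficiently simulating every high-entropy distribution*, Proc. of 24th IEEE CCC, 2009, 126–136.
12. T. Zhang, *Covering number bounds of certain regularized linear function classes*, Journal of Machine Learning Research 2 (2002), 527–550.
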